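# Optimal CDC Schemes for Consecutive File Placements and Arbitrary Reduce Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded distributed computing (CDC), $K$ nodes exchange intermediate values over a broadcast channel. Cheng, Luo, Cao, Ezerman, and Ling used the cyclic $1$-design, whose blocks are $r$ consecutive residues modulo $K$, both to place the files and to assign the Reduce functions. They reached the communication load $(K-r)/K$ for $3r\ge 2K$. We ask how small the load can be on such a placement, and how it depends on the assignment.

We answer this for every placement in which each file is stored by consecutive nodes of a cycle, and for every Reduce assignment. The optimal zero-error load is given by a linear program of polynomial size. A noninteractive linear scheme attains it, and no nonlinear or interactive scheme does better. A similar formula holds when the nodes request arbitrary linear combinations of the intermediate values. For the cyclic design with $2\le r<K\le 4r-5$, we solve the program in closed form and show that no other assignment with $r$ nodes per function has a smaller load on this placement. When $3r\ge 2K$, the optimal load is $\frac{(K-r)(K+r-1)}{2K(K-1)}$.

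## I. Introduction

The exchange of data among nodes often dominates the running time of a MapReduce job [1]. Li, Maddah-Ali, Yu, and Avestimehr showed in [2] that mapping each file at several nodes allows this exchange to be shortened by coding. Their method is known as *coded distributed computing* (CDC).

### A. Coded Distributed Computing Scheme

A CDC scheme with $K$ nodes, $N$ files, and $Q$ functions involves three choices. The *placement* says which nodes store each file. The *assignment* says which nodes compute each Reduce function. The *shuffle* says what the nodes broadcast so that each obtains the intermediate values (IVs) that it lacks. Typically, every file is stored $r$ times and every function is computed $s$ times. The scheme is called *cascaded* when $s>1$.

Most constructions make all three choices together and compare the resulting load with the load $L_{\rm Li}$ of [2]. However, $L_{\rm Li}$ is a lower bound for one particular assignment, which uses all $s$-subsets of the nodes equally often. Other assignments can go below it [4]. The comparison therefore does not tell us whether a shuffle is the best one for its own design.

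### B. Known Results on Cascaded Coded Distributed Computing Schemes

The scheme of [2] needs $\binom Kr$ files and $\binom Ks$ functions. Woolsey, Chen, and Ji reduced these numbers with hypercubes in [4]. Schemes with $N=Q=K$ were obtained from symmetric designs by Jiang, Wang, and Zhou in [5] and by Cheng, Wu, Li, and Wu in [6]. Cheng, Luo, Cao, Ezerman, and Ling used almost difference sets in [7] and the cyclic $1$-design in [3]. The latter paper is our starting point. Table I lists the loads.

Less is known about the optimum for a given placement and assignment. Yu *et al.* proved a general lower bound in [8]. Wang and Wu gave sufficient conditions for it to be tight in [9], covering the symmetric systems of [2] and the three-node systems of [10]. The case in which every node wants all the data is also solved [11].

Consecutive placements have been studied in embedded index coding [12], where Sasi, Aggarwal, and Rajan gave achievable rates in [13]. Recently, Wan, Wei, Cheng, and Caire found the optimal delivery for a cyclic cache placement in [14]. There, a server holds all the data and each user requests one file. Cyclic placements also appear in master-worker computation [15] and in ring networks of limited broadcast range [16]. We know of no earlier determination of the optimal load for consecutive placements under arbitrary demands.

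**Table I. Cascaded CDC schemes with $r=s$ and $N=Q=K$**

| Ref. | Design | Communication load |
|---|---|---|
| [5] | symmetric design | $\frac{r(K-r)}{(r-1)K}$ |
| [6] | symmetric design | $\frac{K-1}{2K}$ |
| [7] | almost difference set with $\lambda=0$ | $\frac{2K-2-r(r-1)}{2K}$ |
| [3] | cyclic, $3r\ge2K$ | $\frac{K-r}{K}$ |
| New | cyclic, $2\le r<K\le 4r-5$ | $\max_{1\le m\le K-r}\frac{m(2K-m-1)}{2K(m+r-1)}$ |

### C. Our Contributions

We consider placements in which each file is stored by consecutive nodes of a cycle. Different files may be stored by different numbers of nodes.

- For every such placement and every assignment, Theorem 1 gives the optimal load. The converse covers nonlinear and interactive schemes.
- Theorem 2 does the same for arbitrary linear demands. This includes all embedded index coding problems with consecutive side information.
- For the design of [3] with $2\le r<K\le4r-5$, Theorem 3 gives a closed form. It shows that the assignment of [3] is the best possible for its placement when $s=r$. It also shows that the shuffle of [3] can be improved whenever $r<K-1$.

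Our scheme is built from vectors supported on arcs of the cycle, an idea familiar from tail-biting trellises [17]. The converse extracts weights on arcs from an arbitrary scheme. Its main step, Lemma 3, exhibits a quantity that no broadcast can increase. Arguments of this general form are used in secret key agreement [18].

Section II fixes the model and recalls the tools. Section III states the results and gives an example. Section IV compares them with earlier work, and Section V concludes. Appendix A proves Theorems 1 and 2, and Appendix B proves Theorem 3.

## II. Preliminaries

We write $[a,b]=\{a,\ldots,b\}$, $[b]=[1,b]$, and $x^+=\max\{x,0\}$. The restriction of a vector or a subspace to a set $J$ of coordinates is denoted by $|_J$.

### A. Cascaded Coded Distributed Computing System

The nodes are the elements of $\mathbb Z_K$. Put $\mathcal U=[Q]\times[N]$.

- **Map Phase.** A node that stores file $n$ computes the $T$-bit IVs $v_{q,n}$ for all $q\in[Q]$. Let $B_k\subseteq\mathcal U$ index the IVs computed by node $k$.
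- **Shuffle Phase.** The nodes broadcast messages, in a predetermined order and with predetermined lengths. A node may speak many times. Each message is any function of the sender's IVs and of the earlier messages. The scheme is *noninteractive* if no message depends on earlier ones.
- **Reduce Phase.** Function $q$ is assigned to a set $\mathcal R_q$ of nodes. Each of them must recover $v_{q,1},\ldots,v_{q,N}$ from its own IVs and the messages.

Recovery must succeed for all values of the IVs. The *communication load* $L$ is the total length of the messages divided by $NQT$. For a given placement and assignment, $L^*$ is the infimum of $L$ over all $T$ and all schemes.

**Lemma 1** ([8]; see [9, Lemma 1]). *Suppose that the IV with index $u$ is computed by $t_u$ nodes and is needed by $d_u$ other nodes. Then*
$$L^*\ge\frac1{NQ}\sum_{u:\,d_u\ge1}\frac{d_u}{t_u+d_u-1}.$$

### B. Structures from Combinatorial Designs

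Let $K\ge3$, and let $C$ be the set of edges $e_k=\{k-1,k\}$ of the cycle on $\mathbb Z_K$. A *path* is a set of between $1$ and $K-1$ consecutive edges. An *arc* is a path or $C$ itself. A node is *on* an arc if it is an endpoint of one of its edges.

**Definition 1.** A placement is *consecutive* if, for each file $n$, the nodes storing $n$ are exactly the nodes on some path $D_n$.

The definition asks for at least two copies of each file, but this loses nothing. If some files are stored only once, replace every node by two adjacent nodes with the same files and demands. The two systems can simulate each other, so they have the same optimal load.

**Definition 2.** For $2\le r<K$, the *cyclic design* is the $1$-design on $\mathbb Z_K$ with blocks $\{k,\ldots,k+r-1\}$, $k\in\mathbb Z_K$. In the *cyclic placement*, $N=K$ and node $k$ stores the files in block $k$. In the *cyclic assignment*, $Q=K$ and node $k$ computes the functions in block $k$.

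The cyclic placement is consecutive, with $D_n=\{e_{n-r+2},\ldots,e_n\}$.

Given a consecutive placement, an edge $e$, and an arc $A$, put
$$S_e=\{(q,n): e\in D_n\},\qquad U(A)=\{(q,n):D_n\subseteq A\}.$$
If $e$ and $e'$ are the two edges at node $k$, then $B_k=S_e\cup S_{e'}$. If $e\notin A$, then $S_e\cap U(A)=\emptyset$. Hence $B_k\cap U(A)=\emptyset$ whenever $k$ is not on $A$.

We use two classical extensions of Hall's theorem.

**Lemma 2.**

(a) (Rado [19]) *Subspaces $W_1,\ldots,W_p$ contain linearly independent vectors $g_i\in W_i$ if and only if $\dim\sum_{i\in J}W_i\ge|J|$ for all $J\subseteq[p]$.*

(b) (Gale [20]) *Give the vertices of a finite bipartite graph nonnegative masses. The vertices on one side can distribute their masses among their neighbors, with no neighbor receiving more than its own mass, if and only if no subset of that side is heavier than its neighborhood.*

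## III. Main Result

For an arc $A$, let
$$\Gamma(A)=\{(q,n)\in U(A):\text{ every node of }\mathcal R_q\text{ is on }A\}.$$
A node that is not on $A$ neither computes nor needs any of these IVs.

**Theorem 1.** *Consider any consecutive placement and any assignment. Let $\Omega$ be the maximum of $\sum_A\rho_A$ over all nonnegative weights on the arcs such that*
$$\sum_{A\in\mathcal F}\rho_A\le\Big|S_e\cap\bigcup_{A\in\mathcal F}\Gamma(A)\Big|\tag{1}$$
*for every edge $e$ and every family $\mathcal F$ of arcs containing $e$. Then*
$$L^*=1-\frac{\Omega}{NQ},$$
*and a noninteractive linear scheme attains this load for a suitable $T$.*

By Lemma 2(b), the constraints (1) hold if and only if there are numbers $f_{A,e,u}\ge0$, for $e\in A$ and $u\in S_e\cap\Gamma(A)$, such that
$$\sum_u f_{A,e,u}=\rho_A\quad(e\in A),\qquad \sum_A f_{A,e,u}\le1\quad(u\in S_e).\tag{2}$$
There are only $K(K-1)+1$ arcs. Thus $L^*$ can be computed in time polynomial in $K$, $N$, and $Q$.

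If the Reduce functions are linear, then a node needs only certain combinations of the IVs. To cover this case, let the IVs be the rows of a matrix $V\in\mathbb F^{\mathcal U\times T}$ over a finite field $\mathbb F$, and measure lengths in symbols of $\mathbb F$. Node $k$ must recover $M_kV$, where $M_k$ is any given matrix. Put
$$E_A=\{x\in\mathbb F^{\mathcal U}: x\text{ is supported on }U(A),\text{ and }M_kx=0\text{ for every }k\text{ not on }A\}.$$

**Theorem 2.** *Consider any consecutive placement and any matrices $M_k$. Let $\Omega$ be the maximum of $\sum_A\rho_A$ over all nonnegative weights such that*
$$\sum_{A\in\mathcal F}\rho_A\le\dim\sum_{A\in\mathcal F}E_A|_{S_e}\tag{3}$$
*for every edge $e$ and every family $\mathcal F$ of arcs containing $e$. Then $L^*=1-\Omega/(NQ)$, and a noninteractive linear scheme attains this load for a suitable $T$.*

We now return to the design of [3]. Define
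$$F(K,r)=\max_{1\le m\le K-r}\frac{m(2K-m-1)}{2K(m+r-1)}.$$

**Theorem 3.** *Consider the cyclic placement with $2\le r<K$.*

(a) *For any $Q$, every assignment with at least $r$ nodes per function has $L^*\ge F(K,r)$.*

(b) *If $K\le4r-5$, then the cyclic assignment has $L^*=F(K,r)$. It suffices to split each IV into at most $K-1$ symbols of a field with more than $K$ elements.*

(c) *If, in addition, $\binom{K-r}2\le r(r-1)$, then*
$$F(K,r)=\frac{(K-r)(K+r-1)}{2K(K-1)}.$$
*The conditions of both (b) and (c) hold when $3r\ge2K$.*

**Example 1.** Take the cyclic placement and assignment with $K=7$ and $r=2$. Let node $k$ broadcast the four binary sums
$$v_{k+1,k}+v_{k,k+1},\quad v_{k+3,k}+v_{k+3,k+1},\quad v_{k+2,k}+v_{k-1,k+1},\quad v_{k-2,k}+v_{k-2,k+1}.$$
The $49$ IVs split into the $21$ chains
$$(v_{a,a}),\qquad(v_{a+1,a},\,v_{a,a+1}),\qquad(v_{a+3,a},\,v_{a+3,a+1},\,v_{a,a+2},\,v_{a,a+3}),\qquad a\in\mathbb Z_7.$$
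They correspond to weight $1$ on each path with $1$, $2$, or $4$ edges. The messages are the sums of adjacent members of the chains. A node that needs one member of a chain has computed some member of it, and so recovers the whole chain. The load is $28/49=4/7$.

To see that this is optimal, take any feasible weights and let $\sigma_p$ be the total weight of the arcs with $p$ edges. At each edge $e$, apply (1) to three families: the arc $\{e\}$ alone, the four arcs through $e$ that lie within $e$ and its two neighbors, and all arcs through $e$. Summing over $e$ gives
$$\sigma_1\le7,\qquad\sigma_1+2\sigma_2+\sigma_3\le21,\qquad\sum_pp\,\sigma_p\le49.$$
Twice the first inequality plus the other two gives $4\Omega\le84$. Hence $L^*=4/7$. Since $F(7,2)=15/28$, Theorem 3(b) does not extend to all $K$ and $r$.

## IV. Comparative Performance

For $3r\ge2K$, the optimal load on the cyclic design is the load of [3] multiplied by
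$$\frac{K+r-1}{2(K-1)}.$$
This factor is less than $1$ unless $r=K-1$. The placement, the assignment, and the numbers $N=Q=K$ are unchanged. The price is that the IVs are split into pieces.

Under the conditions of Theorem 3(c), our load equals $\frac12-\frac{r(r-1)}{2K(K-1)}$. It is below the load of [5], and it is below the load $\frac{K-1}{2K}$ of [6] whenever $r(r-1)>K-1$. Table II shows that the earlier upper and lower bounds can both be strict.

**Table II. Loads for the cyclic placement and assignment**

| $(K,r)$ | Lower bound of Lemma 1 | $L^*$ | Earlier scheme |
|---|---|---|---|
| $(6,4)$ | $0.283$ | $3/10=0.300$ | $1/3\approx0.333$ [3] |
| $(13,9)$ | $0.244$ | $7/26\approx0.269$ | $4/13\approx0.308$ [3] |
| $(7,2)$ | $0.524$ | $4/7\approx0.571$ | $5/7\approx0.714$ [7] |

We next compare with [2]. For $s=r$,
$$L_{\rm Li}=\sum_{i\ge1}\frac{\binom{K-r}i\binom ri}{\binom Kr}\cdot\frac{i}{r+i-1}.$$
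Let $K\to\infty$ with $r/K\to\mu\in(\sqrt2-1,1)$. The hypergeometric weights concentrate at $i/K=\mu(1-\mu)$, so $L_{\rm Li}\to\frac{1-\mu}{2-\mu}$. Theorem 3(c) applies for large $K$ and gives $L^*\to\frac{1-\mu^2}2$. Therefore
$$\frac{L^*}{L_{\rm Li}}\to1+\frac{\mu(1-\mu)}2\le\frac98.$$
The corresponding limit for the scheme of [3] is $2-\mu$.

**Remark 1.** It is shown in [3] that the ratio to $L_{\rm Li}$ tends to $1$ along certain sequences with $r/K\to1$. By Theorem 3(a), this cannot happen on the cyclic placement for a fixed $\mu\in(\sqrt2-1,1)$, whichever shuffle and whichever assignment with $s=r$ are used.

**Remark 2.** Take $Q=1$ in Theorem 2 and let each $M_k$ select a set of coordinates. This gives the optimal rate, for every choice of demands, of the embedded index coding problems for which [13, Theorem 1] gives achievable rates.

## V. Concluding Remarks

For consecutive placements, we have found the optimal load under any Reduce assignment and under any linear demands. Linear coding without interaction always suffices.

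The cycle cannot be replaced by an arbitrary tree. On a star whose center stores every file, the problem of Theorem 2 contains all of index coding, where nonlinear codes can beat linear ones [21].

We have not optimized over placements. Outside Theorem 3, we have also not bounded the number of pieces per IV by a polynomial in the size of the system.

## Appendix A: Proof of Theorems 1 and 2

Take $\mathbb F=\mathbb F_2$ and let $M_k$ select the coordinates $(q,n)$ with $k\in\mathcal R_q$. Then $E_A$ consists of all vectors supported on $\Gamma(A)$, and (3) becomes (1). It therefore suffices to prove Theorem 2.

### 1) The scheme

Choose a rational optimal solution $\rho$ and a positive integer $d$ such that every $d\rho_A$ is an integer. Let $\mathbb K$ be a finite extension of $\mathbb F$ with more than $K$ elements. Take $T=d\,[\mathbb K:\mathbb F]$ and regard each IV as a vector in $\mathbb K^d$.

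Let $\widehat E_A\subseteq(\mathbb K^d)^{\mathcal U}$ be defined by the same equations as $E_A$. Passing from $E_A$ to $\widehat E_A$ multiplies the dimensions in (3) by $d$.

For each arc $A$, we choose $d\rho_A$ vectors in $\widehat E_A$, called the *generators of type $A$*. They vanish on $S_e$ for $e\notin A$. We require the following property.

> $(*)$ For every edge $e$, the generators whose types contain $e$ have linearly independent restrictions to $S_e$.

By (3) and Lemma 2(a), this can be arranged at any one edge. Write each generator in a basis of its space, with indeterminate coefficients. At each edge, some maximal minor of the matrix of restrictions is then a nonzero polynomial of degree at most $1$ in each indeterminate. The product of these minors has degree at most $K<|\mathbb K|$ in each indeterminate, so it is nonzero at some point over $\mathbb K$. That point gives $(*)$.

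Let $\Lambda$ be the span of the generators. Every type contains an edge, so $(*)$ shows that the generators are independent. Hence $\dim\Lambda=d\Omega$.

Call a linear form *local* if it vanishes on $\Lambda$ and involves only the IVs in a single $B_k$. We claim that the common kernel of the local forms is $\Lambda$.

Let $x$ lie in this kernel. For each $k$, we have $x|_{B_k}\in\Lambda|_{B_k}$, so
$$x|_{B_k}=\sum_g\beta_{k,g}\,g|_{B_k},$$
where $g$ runs over the generators whose type has $k$ on it. Restrict the equations for $k-1$ and $k$ to $S_{e_k}$. By $(*)$, we get $\beta_{k-1,g}=\beta_{k,g}$ whenever the type of $g$ contains $e_k$. Arcs are connected, so $\beta_{k,g}=\beta_g$ does not depend on $k$. Thus $x$ agrees with $\sum_g\beta_gg$ on every $B_k$, which proves the claim.

We can therefore select $dNQ-d\Omega$ local forms with common kernel $\Lambda$. The value of each is broadcast by a node that can compute it. The load is $1-\Omega/(NQ)$.

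It remains to check decoding. Suppose that two inputs produce the same messages and agree on $B_k$. Their difference $x$ lies in $\Lambda$ and vanishes on $S_e$ for both edges $e$ at $k$. By $(*)$, $x$ involves only generators whose types do not have $k$ on them. Hence $M_kx=0$, and node $k$ can decode.

### 2) Weights from a transcript

Let $V$ be uniformly distributed, and normalize entropy so that each IV has entropy $1$. Inside an entropy or a mutual information, a set $J\subseteq\mathcal U$ stands for the IVs $V_J$ that it indexes. We write $J^c=\mathcal U\setminus J$.

A *transcript* is the sequence $Z$ of messages of any Shuffle phase, whether or not it allows decoding. We use the standard rectangle property of protocols [22], in the following form.

> (R) If $\mathcal U=J_0\sqcup J_1\sqcup J_2$ and no $B_k$ meets both $J_1$ and $J_2$, then $V_{J_1}$ and $V_{J_2}$ are independent given $(Z,V_{J_0})$.

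Indeed, the event $Z=z$ is an intersection of conditions, each involving a single $V_{B_k}$. Once $V_{J_0}$ is fixed, it is a product set in $(V_{J_1},V_{J_2})$.

For a path $P$, let $P'$ and $P''$ be obtained by deleting its first and its last edge, respectively. Put $h_Z(\emptyset)=0$ and
$$h_Z(P)=H\big(U(P)\mid Z,U(P)^c\big),$$
$$\rho_Z(P)=h_Z(P)-h_Z(P')-h_Z(P'')+h_Z(P'\cap P'').$$
The function $J\mapsto H(J\mid Z,J^c)=H(\mathcal U\mid Z)-H(J^c\mid Z)$ is increasing and supermodular. Moreover, $U(P')\cup U(P'')\subseteq U(P)$ and $U(P')\cap U(P'')=U(P'\cap P'')$. Hence $\rho_Z(P)\ge0$. Induction on the length of $P$ gives
$$h_Z(P)=\sum_{A\subseteq P}\rho_Z(A).\tag{4}$$

For any edge $c$ and any path $P$, we also have
$$H\big(S_c\mid Z,U(P)^c\big)=\sum_{A:\ c\in A\subseteq P}\rho_Z(A).\tag{5}$$
If $c\notin P$, both sides are zero. Otherwise, deleting $c$ splits $P$ into two parts $P_1$ and $P_2$, possibly empty, with no common node. The set $U(P)$ is the disjoint union of $U(P)\cap S_c$, $U(P_1)$, and $U(P_2)$. By the chain rule and (R),
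$$h_Z(P)=H\big(S_c\mid Z,U(P)^c\big)+h_Z(P_1)+h_Z(P_2).$$
Now (5) follows from (4).

If $Y$ is a function of $V_{S_c}$ and $X$ is a transcript, then $(Y,X)$ is also a transcript, since an endpoint of $c$ can broadcast $Y$ first.

**Lemma 3.** *For any edge $c$, any transcript $X$, and any function $Y$ of $V_{S_c}$,*
$$\sum_{\text{paths }A\ni c}\rho_{(Y,X)}(A)\le H(S_c\mid Y).$$

*Proof.* For a transcript $Z$, define
$$\Phi(Z)=\sum_{e\in C}H(S_c\mid Z,S_e)-\sum_{k\in\mathbb Z_K}H(S_c\mid Z,B_k).$$
If $P$ is $C$ without the edge $e$, then $U(P)^c=S_e$. If $P$ is $C$ without the two edges at $k$, then $U(P)^c=B_k$. So every term of $\Phi$ can be expanded by (5). A path with $p$ edges misses $K-p$ edges and $K-p-1$ nodes. Hence
$$\Phi(Z)=\sum_{\text{paths }A\ni c}\rho_Z(A).$$
It suffices to show that $\Phi(Y)\le H(S_c\mid Y)$ and that no further message increases $\Phi$.

*The initial value.* Label the nodes $1,\ldots,K$ so that $c=e_1=\{K,1\}$. Put $N_k=(S_c\cap B_k)\setminus S_{e_k}$. The IVs outside $S_c$ are independent of $(V_{S_c},Y)$, so
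$$\Phi(Y)=\sum_{k=1}^K\big[H(S_c\mid Y,S_{e_k})-H(S_c\mid Y,B_k)\big]=\sum_{k=1}^KH(N_k\mid Y,S_c\cap S_{e_k}).$$
If $(q,n)\in N_i$, then the path $D_n$ joins node $i$ to the edge $c$ without using $e_i$. It therefore contains $e_{i+1},\ldots,e_K$. Thus $N_i\subseteq S_c\cap S_{e_k}$ for $i<k$, and
$$\Phi(Y)\le\sum_{k=1}^KH(N_k\mid Y,N_1,\ldots,N_{k-1})\le H(S_c\mid Y).$$

*One more message.* Suppose that node $j$ appends a message $X'$ to a transcript $Z$. Then
$$\Phi(Z)-\Phi(Z,X')=\sum_eI(S_c;X'\mid Z,S_e)-\sum_kI(S_c;X'\mid Z,B_k).\tag{6}$$
The term with $k=j$ is zero. For $k\ne j$, let $e(k)$ be the first edge on the route from $k$ to $j$ that avoids $c$. These edges are distinct.

Deleting $c$ and $e(k)$ from the cycle separates $k$ from $j$. Apply (R) with $J_0=S_c\cup S_{e(k)}$, and with $J_1,J_2$ the remaining IVs on the two sides. It shows that $X'$ and $V_{B_k}$ are independent given $(Z,V_{J_0})$. Since $S_{e(k)}\subseteq B_k$, we get
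$$H(X'\mid Z,B_k,S_c)=H(X'\mid Z,S_{e(k)},S_c),\qquad H(X'\mid Z,B_k)\le H(X'\mid Z,S_{e(k)}).$$
Subtracting gives $I(S_c;X'\mid Z,B_k)\le I(S_c;X'\mid Z,S_{e(k)})$. Hence (6) is nonnegative. ∎

### 3) The converse

Let $X$ be the transcript of a valid scheme with load $L$. Put $\rho_A=\rho_X(A)$ for every path $A$, and put
$$\rho_C=\Big(H(\mathcal U\mid X)-\sum_{\text{paths }A}\rho_A\Big)^+.$$
These weights are nonnegative. Their sum is at least $H(\mathcal U\mid X)=NQ-H(X)\ge NQ(1-L)$. It remains to verify (3) for an edge $c$ and a family $\mathcal F$ of arcs containing $c$.

**Case 1:** $C\notin\mathcal F$. Let $E=\sum_{A\in\mathcal F}E_A|_{S_c}$. Choose a matrix $G$ with kernel $E$, and put $Y=GV_{S_c}$. Then $H(S_c\mid Y)=\dim E$.

Fix $A\in\mathcal F$. The map $x\mapsto G(x|_{S_c})$ vanishes on $E_A$. By the definition of $E_A$, it follows that $Y$ is a linear function of $V_{U(A)^c}$ and of the $M_kV$ with $k$ not on $A$. Each such $M_kV$ can be decoded from $X$ and $V_{B_k}$, and $B_k\subseteq U(A)^c$. So $Y$ is a function of $(X,V_{U(A)^c})$.

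Consequently, $h_{(Y,X)}$ and $h_X$ agree on $A$ and on all of its subpaths, and $\rho_{(Y,X)}(A)=\rho_A$. Since all the weights $\rho_{(Y,X)}$ are nonnegative, Lemma 3 gives $\sum_{A\in\mathcal F}\rho_A\le\dim E$.

**Case 2:** $C\in\mathcal F$. Since $E_C=\mathbb F^{\mathcal U}$, the right side of (3) is $|S_c|$. If $\rho_C=0$, apply Lemma 3 with $Y$ constant. If $\rho_C>0$, then the weights sum to $H(\mathcal U\mid X)$, and (4) gives
$$\sum_{A\ni c}\rho_A=H(\mathcal U\mid X)-h_X(C\setminus\{c\})=H(S_c\mid X)\le|S_c|.$$

The weights are therefore feasible, and $\Omega\ge NQ(1-L)$. ∎

## Appendix B: Proof of Theorem 3

Throughout, $w=r-1$, so each $D_n$ has $w$ edges.

### 1) The lower bound

Let $\rho$ satisfy (1), and let $\sigma_p$ be the total weight of the arcs with $p$ edges. For $p<w$, these arcs have $\Gamma(A)=\emptyset$, so $\sigma_p=0$. Since $|S_e|=Qw$, applying (1) to all arcs through $e$ and summing over $e$ gives
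$$\sum_pp\,\sigma_p\le KQw.\tag{7}$$

Let $1\le j\le K-r$, and let $P$ be a path with $w+j-1$ edges and first edge $e$. Exactly one file has $e\in D_n\subseteq P$. By (1), the subpaths of $P$ that start with $e$ have total weight at most the number of $q$ for which $\mathcal R_q$ lies on $P$.

The nodes not on $P$ form a run of length $b=K-w-j\ge1$. For $\mathcal R_q$ to lie on $P$, this run must fit in one of the gaps of $\mathcal R_q$. The gaps have sizes $g_i$ with $\sum_ig_i\le K-r$. Hence $\mathcal R_q$ lies on at most
$$\sum_i(g_i-b+1)^+\le K-r-b+1=j$$
of the $K$ rotations of $P$. Summing over the rotations gives
$$\sum_{p\le w+j-1}\sigma_p\le Qj.\tag{8}$$

Fix $m\in[K-r]$, and add (7) to the inequalities (8) for $j\in[m]$. For $p\ge w$, the coefficient of $\sigma_p$ is $p+(m+w-p)^+\ge m+w$. So $(m+w)\Omega\le Q\big(Kw+\binom{m+1}2\big)$, and Theorem 1 yields
$$L^*\ge1-\frac{Kw+\binom{m+1}2}{K(m+w)}=\frac{m(2K-m-1)}{2K(m+r-1)}.\tag{9}$$
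This proves (a).

### 2) Matching weights

Call an interval of integers *active* if it meets $[w]$. Its *length* is its number of elements. There are $\ell+w-1$ active intervals of length $\ell$, and hence $c_m=mw+\binom m2$ of length at most $m$. For a pair $(y,x)$, we call $x$ its *column*.

**Lemma 4.** *Let $1\le m\le2w$. Each active interval $I$ of length at most $m$ can distribute a unit mass over $I\times(I\cap[w])$ in such a way that, in total, every pair receives at most $1$ and every column in $[w]$ receives exactly $c_m/w$.*

*Proof.* When an interval sends mass to one of its endpoints $x\in[w]$, we place that mass on $(y,x)$, where $y$ is the other endpoint. For a singleton, $y=x$. Different intervals use different pairs in this way.

**Case 1:** $m\le w$. Let $J\subseteq[w]$ have $z$ elements. Exactly $zm$ of the intervals have their left endpoint in $J$. The $i$-th smallest element of $J$ is the right endpoint of at least $(m-i)^+$ further intervals. So the number of intervals with an endpoint in $J$ is at least
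$$zm+\sum_{i=1}^z(m-i)^+.$$
This expression is concave in $z$, vanishes at $z=0$, and equals $c_m$ at $z=w$. It is therefore at least $zc_m/w$. By Lemma 2(b), each column can draw $c_m/w$ from the intervals having it as an endpoint. This uses all the mass.

**Case 2:** $w<m\le2w$. Each interval with an endpoint in $[w]$ divides its mass equally among its endpoints in $[w]$. Every $x\in[w]$ is an endpoint of one singleton and of $2(m-1)$ longer intervals. Exactly $w-1$ of the latter have both endpoints in $[w]$. So all columns receive the same amount, and each off-diagonal pair of $[w]\times[w]$ receives $1/2$.

The remaining active intervals contain $[w]$, and there are $\binom{m-w}2\le\binom w2$ of them. Spread their mass evenly over the $w(w-1)$ off-diagonal pairs. This adds at most $1/2$ to each such pair and keeps the columns equal. ∎

Now take the cyclic assignment, and assume that $K\le4r-5=4w-1$. Then $c_{2w}=w(4w-1)\ge Kw$. Let $m$ be the largest integer in $[K-r]$ with $c_m\le Kw$, and put
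$$\theta=\frac{Kw-c_m}{m+w}.$$
We have $m\le2w$, and $m<2w$ if $\theta>0$.

For an interval $I=[a,b]$ of length at most $K-w$, let $P_I=\{e_{a-w+1},\ldots,e_b\}$. Modulo $K$, the set $\Gamma(P_I)$ contains $I\times I$. If $I$ has length $K-w$, we call it *full*. In that case every node is on $P_I$, and $\Gamma(P_I)$ contains $\mathbb Z_K\times I$.

Give weight $1$ to each path $P_I$ with $|I|\le m$, weight $\theta$ to each path $P_I$ with $|I|=m+1$, and weight $0$ to all other arcs. The total weight is
$$K(m+\theta)=K\cdot\frac{Kw+\binom{m+1}2}{m+w},$$
which matches (9).

By rotational symmetry, it suffices to check (1) at $e_1$. The set $S_{e_1}$ consists of the IVs of the files in $[w]$. The paths $P_I$ through $e_1$ correspond bijectively to the active intervals $I$. We first distribute their weights so that each column receives exactly $(c_m+\theta(m+w))/w=K$.

- If $m<K-r$, then $\theta<1$ by the choice of $m$. Combine the distributions of Lemma 4 for $m$ and $m+1$ with coefficients $1-\theta$ and $\theta$. The second is not needed when $\theta=0$.
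- If $m=K-r$, use Lemma 4 for the intervals of length at most $m$. The $m+w$ active intervals of length $m+1$ are full. A nonempty set $J\subseteq[w]$ meets at least $|J|+m\ge|J|(m+w)/w$ of them. By Lemma 2(b), they can send their weights to columns that they contain so that each column receives $\theta(m+w)/w$.

Let $\mathcal F$ be a family of active intervals of length at most $m+1$, and let $x\in[w]$. We claim that the mass sent by $\mathcal F$ to column $x$ is at most the number of IVs of file $x$ in $\bigcup_{I\in\mathcal F}\Gamma(P_I)$.

If a full member of $\mathcal F$ contains $x$, then this number is $K$, and the claim holds. Otherwise, the union of the members containing $x$ is an interval $J$, possibly empty. The number of IVs is at least $\min\{K,|J|\}$. The mass is at most $\min\{K,|J|\}$, since each pair receives at most $1$ and the column receives $K$. This proves the claim.

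Summing over $x\in[w]$ gives (1). Hence the bound (9) for this $m$ is attained, and part (a) forces it to equal $F(K,r)$. The weights have the common denominator $m+w\le K-1$, which can serve as $d$ in Appendix A. This proves (b).

Finally, $m=K-r$ exactly when $c_{K-r}\le Kw$, that is, when $\binom{K-r}2\le r(r-1)$. Substituting $m=K-r$ in (9) gives the formula in (c). If $3r\ge2K$, then $K\le3r/2\le4r-5$ and $K-r\le r/2$, so both conditions hold. ∎
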